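# A parabola, Hilbert's inequality, and a family of critically separated nodes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Vandermonde matrices with nodes on the unit circle are well conditioned when the separation of the nodes stays away from a critical value. For one family of nodes with exactly this separation, Kunis and Rolfes showed that the condition number grows at least logarithmically with the degree. We give a short, self-contained proof of their theorem with an explicit constant. Reversing the columns of their Toeplitz matrix gives a majorant of the Hilbert matrix, and the remainder term follows because averaging a parabola changes it only by a constant. For the same family, a separate argument confirms the asymptotic constant $4/\pi^2$ which they observed numerically.

## 1 Introduction and earlier results

For $m,N\in\mathbb N$ and nodes $x_1,\dots,x_m\in[0,1)$ with minimal distance $q$ modulo one, consider the Vandermonde matrix

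$$A:=\left(\mathrm e^{2\pi\mathrm i kx_j}\right)_{j=1,\dots,m;\,k=0,\dots,N-1}\in\mathbb C^{m\times N}.$$

If $Nq>1$, its spectral condition number satisfies

$$\operatorname{cond}A\le\sqrt{\frac{Nq+1}{Nq-1}},$$

see [1, 6]. No uniform bound holds in the critical case $Nq=1$: Kunis and Rolfes [5, Thm. 2.3] proved a lower bound of order $\log N$ for the nodes recalled in Section 2. They apply a Toeplitz matrix $T_n$ to a symmetrized and logarithmically weighted test vector. This requires a contour integral, quadrature error bounds, and a commutator estimate split over several index ranges. An upper bound of the same order for these nodes follows from the recent result [3, Thm. 1.4] on perturbed equispaced grids.

The corresponding question for the Hilbert matrix is classical. De Bruijn and Wilf [2] obtained

$$1-\|H_n\|\sim\frac{\pi^4}{2\log^2n},\qquad H_n:=\frac1\pi\left(\frac1{j+\ell}\right)_{j,\ell=1,\dots,n},$$

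by passing to an integral operator, changing to logarithmic variables, and applying an eigenvalue theorem of Widom [8]. A direct relation between $T_n$ and $H_n$ was left open in [5, Rem. 2.4].

We obtain such a relation by reversing the order of the columns. The same reflection appears in [7, Lem. 5.2] for an infinite exponential system, where no rate is derived. We then use the integral operator and the logarithmic variables of [2], but neither the result of [2] nor Widom's theorem. Instead, we test with the parabola $s(L-s)$, familiar as the expected duration in the gambler's ruin problem [4, Ch. XIV.3]. Its average is known exactly, and it is negative outside $[0,L]$. Consequently, both discretization and truncation err in the favourable direction, and neither error has to be estimated.

## 2 Setup and main result

Let $n\in\mathbb N$ and $N:=2n+1$. As in [5], take the two groups of nodes

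$$x_j:=\frac jN,\qquad x_{n+j}:=\frac12+\frac jN,\qquad j=1,\dots,n,$$

which satisfy $Nq=1$ for $n\ge2$, and the matrices

$$A_n:=\left(\mathrm e^{2\pi\mathrm ikx_j}\right)_{j=1,\dots,2n;\,k=-n,\dots,n},\qquad T_n:=\frac1N\left(\frac1{\cos\frac{\pi(j-\ell)}N}\right)_{j,\ell=1,\dots,n}.$$

Vector norms are Euclidean and matrix norms are spectral. The first lemma is the reduction from [5, Lem. 2.1], whose proof we include. The second contains all the analysis needed for the theorem.

**Lemma 2.1** *For all $n\in\mathbb N$, we have*

$$\|T_n\|<1\qquad\text{and}\qquad(\operatorname{cond}A_n)^2=\frac{1+\|T_n\|}{1-\|T_n\|}.$$

Proof. The entries of $A_nA_n^*$ are the values of $\sin(N\pi t)/\sin(\pi t)$ at the differences $t$ of the nodes. Within a group, they are $N$ on the diagonal and zero elsewhere. At $t=x_{n+\ell}-x_j=\frac12+\frac{\ell-j}N$, the value is $(-1)^{n+\ell-j}N(T_n)_{j,\ell}$. With $D:=\operatorname{diag}((-1)^j)_{j=1,\dots,2n}$, this reads

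$$\frac1N DA_nA_n^*D=\begin{pmatrix}I_n&T_n\\T_n&I_n\end{pmatrix}.$$

The eigenvalues of this matrix are $1\pm\lambda$, where $\lambda$ runs through the eigenvalues of the symmetric matrix $T_n$. The extreme ones are therefore $1\pm\|T_n\|$. They are positive, because the nodes are distinct and the Vandermonde determinant shows that $A_n$ has full row rank. □

**Lemma 2.2** *Let $L>0$, $p(s):=s(L-s)$, and $f(x):=p(\log x)/\sqrt x$. For all $x>0$, we have*

$$\frac1\pi\int_1^{\mathrm e^L}\frac{f(y)}{x+y}\,\mathrm dy\ \ge\ \frac1\pi\int_0^\infty\frac{f(y)}{x+y}\,\mathrm dy\ =\ f(x)-\frac{\pi^2}{\sqrt x}.$$

Proof. The inequality holds since $f<0$ outside $[1,\mathrm e^L]$. The hyperbolic secant density

$$\rho(u):=\frac1{2\pi\cosh(u/2)},\qquad u\in\mathbb R,$$

has mass $1$, mean $0$, and variance $\pi^2$, as one reads off from its classical Fourier transform $\int_{\mathbb R}\rho(u)\mathrm e^{\mathrm i\tau u}\mathrm du=1/\cosh(\pi\tau)$. With $s=\log x$ and $y=x\mathrm e^u$, the middle term of the claim becomes

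$$\frac1{\sqrt x}\int_{\mathbb R}p(s+u)\rho(u)\,\mathrm du=\frac1{\sqrt x}\int_{\mathbb R}\left(p(s)+p'(s)u-u^2\right)\rho(u)\,\mathrm du=\frac{p(s)-\pi^2}{\sqrt x}.\qquad\square$$

**Theorem 2.3** *With $C_0:=1/(\sqrt5\,\pi)$, the above matrices satisfy for all $n\ge2$*

$$1-\frac1{C_0^2\log^2n}\le\|T_n\|<1\qquad\text{and}\qquad\operatorname{cond}A_n\ge C_0\log n.$$

Proof. Reversing the columns of $T_n$ and using $0<\sin t\le t$ on $(0,\pi)$ gives

$$(T_n)_{j,n+1-\ell}=\frac1{N\sin\frac{\pi(j+\ell-1/2)}N}\ge\frac1{\pi(j+\ell)}\ge\frac1{\pi(x+y)}\qquad\text{for }x\ge j,\ y\ge\ell.\tag{1}$$

Take $f$ from Lemma 2.2 with $L:=\log(n+1)$, and set $w_j:=\int_j^{j+1}f(x)\,\mathrm dx\ge0$ for $j=1,\dots,n$. The Cauchy–Schwarz inequality yields

$$\|w\|^2\le\int_1^{n+1}f(x)^2\,\mathrm dx=\int_0^Lp(s)^2\,\mathrm ds=\frac{L^5}{30}.$$

By (1) and Lemma 2.2, it follows that

$$\begin{aligned}
\frac{L^5}{30}\|T_n\|\ge\sum_{j,\ell=1}^n(T_n)_{j,n+1-\ell}\,w_jw_\ell
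&\ge\frac1\pi\int_1^{n+1}\!\!\int_1^{n+1}\frac{f(x)f(y)}{x+y}\,\mathrm dy\,\mathrm dx\\
&\ge\int_0^Lp(s)\left(p(s)-\pi^2\right)\mathrm ds=\frac{L^5}{30}-\frac{\pi^2L^3}6.
\end{aligned}$$

Hence $1-\|T_n\|\le5\pi^2/L^2\le1/(C_0\log n)^2$, and Lemma 2.1 gives the other two assertions. □

This completes the proof of [5, Thm. 2.3]. The following remarks are supplements and are not needed for it.

**Remark 2.4** Since all entries are positive, inequality (1) and Lemma 2.1 give $\|H_n\|\le\|T_n\|<1$. This is the relation sought in [5], and it derives Hilbert's inequality from the Vandermonde determinant. Note also that the variance of $\rho$ affects only the value of $C_0$. For the logarithmic rate, it suffices that $\rho$ is an even probability density with finite variance.

**Remark 2.5** The comparison (1) is accurate only near one of the two off-diagonal corners of $T_n$. Keeping both gives

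$$\operatorname{cond}A_n=\frac4{\pi^2}\log n+O(1),\qquad n\to\infty,\tag{2}$$

as the numerical test in [5, Fig. 2] suggests. For the proof, we use the continuous kernel and the tangent substitution from [5]. For $0<\delta<\frac\pi4$, let $S_\delta$ be the operator on $L^2(\delta,\frac\pi2-\delta)$ with kernel $1/(\pi\cos(x-y))$. Divide this interval into $n$ consecutive cells $Q_1,\dots,Q_n$ of equal length $h$. We first show

$$\|S_{\delta_1}\|\le\|T_n\|\le\|S_{\delta_2}\|,\qquad\delta_1:=\frac{3\pi}{4(N+2)},\quad\delta_2:=\frac\pi{4N}.\tag{3}$$

For $\delta_1$, we have $h=\pi/(N+2)$. If $x\in Q_j$ and $y\in Q_\ell$, then

$$|x-y|\le(|j-\ell|+1)h=\frac N{N+2}\cdot\frac{\pi|j-\ell|}N+\frac2{N+2}\cdot\frac\pi2,$$

so concavity gives $\cos(x-y)\ge\frac N{N+2}\cos\frac{\pi(j-\ell)}N$. The positive kernel of $S_{\delta_1}$ is thus dominated by the step kernel $(T_n)_{j,\ell}/h$, whose operator norm is $\|T_n\|$. For $\delta_2$, we have $h=\pi/N$, and Jensen's inequality for $1/\cos$ gives

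$$\frac1h\int_{Q_j}\int_{Q_\ell}\frac{\mathrm dy\,\mathrm dx}{\pi\cos(x-y)}\ge(T_n)_{j,\ell}.$$

The left-hand sides form the matrix of the compression of $S_{\delta_2}$ to step functions, which proves (3).

Next, let $R:=\log\cot\delta$, $s=\log\tan x$, and $t=-\log\tan y$. Since $\cos(x-y)=\sqrt{\sin2x\sin2y}\,\cosh\frac{s-t}2$ and $\mathrm ds=2\,\mathrm dx/\sin2x$, the operator $S_\delta$ has the same norm as the operator $K$ on $L^2(-R,R)$ with kernel $\rho(s-t)$. For $c\ge0$ and $\tau:=\pi/(2R+2c)$, the function $\varphi(s):=\cos\tau s$ is positive on $(-R,R)$, and the Fourier transform of $\rho$ yields

$$(K\varphi)(s)=\frac{\varphi(s)}{\cosh\pi\tau}-E(R-s)-E(R+s),\qquad E(a):=\int_0^\infty\rho(a+r)\sin(\tau(c-r))\,\mathrm dr,\quad a\ge0.$$

For $c=0$, we have $E\le0$ because $\rho$ decreases on $[0,\infty)$. For $c=4$, we use $\frac1{2\pi}\mathrm e^{-u/2}\le\rho(u)\le\frac1\pi\mathrm e^{-u/2}$ for $u\ge0$, together with $\sin z\ge2z/\pi$ on $[0,\frac\pi2]$ and $\sin z\ge z$ for $z\le0$. This gives

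$$\frac{\pi\mathrm e^{a/2}}\tau E(a)\ge\frac1\pi\int_0^4(4-r)\mathrm e^{-r/2}\mathrm dr-\int_4^\infty(r-4)\mathrm e^{-r/2}\mathrm dr=\frac{4+4\mathrm e^{-2}}\pi-4\mathrm e^{-2}>0.$$

We apply the Rayleigh quotient for $c=0$ and Schur's test for $c=4$. The latter states that for a positive symmetric kernel, $K\varphi\le\mu\varphi$ with $\varphi>0$ implies $\|K\|\le\mu$. Thus

$$\left(\cosh\frac{\pi^2}{2R}\right)^{-1}\le\|S_\delta\|\le\left(\cosh\frac{\pi^2}{2R+8}\right)^{-1}.$$

With (3), Lemma 2.1, and $R_i:=\log\cot\delta_i=\log n+O(1)$, we arrive at

$$\coth\frac{\pi^2}{4R_1}\le\operatorname{cond}A_n\le\coth\frac{\pi^2}{4R_2+16}.$$

Now (2) follows from $1/z\le\coth z\le1+1/z$ for $z>0$.
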